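# Functional pruning in large dimension: a phase transition at $p=\log n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pDPA and Fpop algorithms recover optimal segmentations of $n$ observations by functionally pruning a list of candidate change-points. We study the length of this list for the quadratic loss and Gaussian noise when the dimension $p$ tends to infinity with $p/\log n\to\alpha$. For $\alpha\le1$, its expected length is at most $n^{\alpha(1-\log\alpha)+o(1)}$ per constant piece of the signal, for any number of fitted change-points and any penalty. The other results concern signals without changes. For $0<\alpha\le1$, the bound is attained by the pDPA with one change-point and by Fpop with the Schwarz penalty. For $\alpha>1$ and $p\le n$, these two algorithms keep asymptotically $(1-1/\alpha)n$ and $4(1-1/\alpha)n/\log n$ candidates. These lower bounds hold for every exact rule that permanently discards candidates using past data only. Finally, for $\log^2n\ll p=n^{o(1)}$, the pDPA with a fixed number $K\ge2$ of change-points keeps $n^{\gamma_K+o(1)}$ candidates, where $\gamma_K<1$ is an explicit algebraic number.

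**Keywords:** multiple change-point detection, dynamic programming, functional cost, high dimension, convex hulls of random walks.

## 1. Introduction

Dynamic programming finds the best segmentation of a sequence by trying, at each time, every earlier position as the last change-point. This takes a time quadratic in the length $n$ of the sequence. Rigaill (2015) proposed to write the cost of each candidate as a function of the parameter of the last segment, and to drop the candidates that are optimal for no value of that parameter. This gives the pDPA, which has one layer for each number $K$ of change-points. Its penalised counterpart is Fpop (Maidstone et al., 2017).

For a scalar parameter these algorithms are fast in practice, even when the signal has no change. The pruning rule also makes sense for a parameter in $\mathbb R^p$. Rigaill's paper ends by asking whether it remains efficient on average for large $p$ and a fixed number of change-points.

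We answer this question for the quadratic loss and Gaussian noise. Let $p\to\infty$ with $p/\log n\to\alpha$, where logarithms are natural.

* For $\alpha\le1$, every layer of the pDPA, and Fpop with any penalty, keeps on average at most $n^{\alpha(1-\log\alpha)+o(1)}$ candidates per constant piece of the signal. For $\alpha>0$, the first layer attains this bound on a constant signal (Theorem 1).
* For $\alpha>1$, $p\le n$ and a constant signal, the first layer keeps essentially all positions after $n/\alpha$ and essentially none before (Theorem 2). A similar law holds for Fpop with the usual large penalties.
* The deeper layers behave differently. For a constant signal and $\log^2n\ll p=n^{o(1)}$, layers $1,2,3,4,5$ keep respectively
$$n,\qquad 1,\qquad n^{1/2},\qquad n^{3-2\sqrt2},\qquad n^{7-2\sqrt{10}}$$
candidates, up to factors $n^{o(1)}$. Theorem 3 gives the exponent for every fixed $K\ge2$.

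Each candidate counted in our lower bounds is needed for some continuation of the data. Hence no better test based on past data can move the barrier at $p=\log n$.

**Related works.** Rigaill (2015) proved a logarithmic average bound for one change-point and a special scalar loss. The inequality-based rule PELT is efficient when changes are frequent (Killick et al., 2012), and functional pruning discards at least as much (Maidstone et al., 2017). Practical multivariate rules were proposed by Pishchagina, Rigaill and Runge (2024) and by Runge et al. (2025).

The closest results concern a single change-point. Romano et al. (2023) for $p=1$, and Pishchagina et al. (2023) for general $p$, showed that the candidates are vertices of the convex hull of the cumulative sums. They deduced an $O(\log^pn)$ average bound for fixed $p$. Our Property 3 is a local form of their observation. Related univariate tests, phrased in terms of means, appear in Tatti (2013) and in the preprint *Papillon* (2026).

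Kabluchko, Vysotsky and Zaporozhets (2017) found exact formulas for such hulls, and Kabluchko and Marynych (2022) analysed them in logarithmic dimension. For hull vertices, the threshold $\log n$ and the exponent $\alpha(1-\log\alpha)$ come from those works. They do not settle the pruning question. With several change-points, a candidate need not be a vertex of the global hull. Conversely, a vertex need not be a candidate: for $\alpha>1$ almost all positions are vertices, yet a fraction $1/\alpha$ is pruned.

**Outline.** Section 2 sets the framework. Section 3 gives the basic properties of candidates. Section 4 presents the three theorems. The probabilistic arguments are detailed in Appendices A to D.

## 2. Change-point framework and candidates

**Data and segmentations.** We observe $Y_1,\dots,Y_n\in\mathbb R^p$ and write $S_t=Y_1+\dots+Y_t$. A change-point is the last index of a segment. The gain and the cost of the segment $(s,t]$ are
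$$\chi(s,t)=\frac{\|S_t-S_s\|^2}{t-s},\qquad c(s,t)=\min_\mu\sum_{s<i\le t}\|Y_i-\mu\|^2=\sum_{s<i\le t}\|Y_i\|^2-\chi(s,t).$$
Let $\mathrm{Cost}^K(t)$ be the least total cost of a segmentation of $(0,t]$ with $K$ change-points. It is $+\infty$ if $t\le K$.

**The recursions.** At each time $t$, both algorithms compute
$$\min_{\tau<t}\{F(\tau)+c(\tau,t)\}.\tag{1}$$
In *layer* $K\ge1$ of the pDPA, $F=\mathrm{Cost}^{K-1}$. In Fpop with penalty $\beta\ge0$, $F(0)=0$ and $F(\tau)=\min_K\{\mathrm{Cost}^K(\tau)+\beta(K+1)\}$ for $\tau\ge1$.

**Candidates.** The functional cost of a last change-point $\tau\le t$ is
$$Q_{\tau,t}(\mu)=F(\tau)+\sum_{\tau<i\le t}\|Y_i-\mu\|^2 .$$
A position $\tau<t$ with $F(\tau)<\infty$ is a *candidate* at time $t$ if some $\mu$, called a *witness*, satisfies $Q_{\tau,t}(\mu)\le Q_{\sigma,t}(\mu)$ for all $\sigma\le t$. It is a *strict candidate* if the inequalities can be made strict for all $\sigma\ne\tau$.

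We denote these two sets by $\mathcal T_t\supseteq\mathcal T_t^*$. Apart from the newest position $t$, the set $\mathcal T_t$ is the list kept by functional pruning. We measure efficiency by its size and do not count the cost of testing membership.

**Statistical model.** We assume that $Y_i=f_i+\xi_i$, where the $\xi_i$ are independent $\mathcal N(0,I_p)$ vectors. The signal $f$ is deterministic and piecewise constant, with $D$ changes of arbitrary sizes. All of $p$, $f$, $D$ and $\beta$ may depend on $n$.

**The two reference cases.** Theorems 1(b) and 2 concern the following recursions, to each of which we attach a number $b\ge1$.

1. Layer 1 of the pDPA, with $b=1$.
2. Fpop with $p+12\sqrt{p\log n}+12\log n\le\beta\le p\,n^{o(1)}$, with $b=\beta/p$.

When $p\to\infty$, the second case includes the Schwarz penalty $\beta=(p+1)\log n$.

## 3. Key quantities and their properties

Define the optimal gain $G(\sigma)=\sum_{i\le\sigma}\|Y_i\|^2-F(\sigma)$. In all our recursions, for $\sigma\ge1$,
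$$G(\sigma)=\max_{\pi<\sigma}\{G^-(\pi)+\chi(\pi,\sigma)\},$$
where $G^-(\pi)\in[-\infty,\infty)$ depends only on $Y_1,\dots,Y_\pi$. When $G(\sigma)$ is finite, let $\pi(\sigma)$ be the smallest maximiser and let $m_\sigma$ be the mean of the data on $(\pi(\sigma),\sigma]$. Subtracting one vector from all observations changes neither $\mathcal T_t$ nor $\pi(\cdot)$.

An *exact online rule* permanently removes positions from (1), using only the data read so far. It must never alter the value of (1), whatever the values and the number of the later observations.

We state four properties and then prove them.

**Property 1.** *At time $t$, no exact online rule has removed an element of $\mathcal T^*_t$.*

**Property 2.** *A vector $\mu$ is a witness for $\tau$ at time $t$ if and only if*
$$G(\sigma)-G(\tau)\le2\langle\mu,S_\sigma-S_\tau\rangle-(\sigma-\tau)\|\mu\|^2\quad\text{for all }\sigma\le t.\tag{2}$$
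*Moreover, let $\tau\ge1$, $\pi=\pi(\tau)$ and $m=m_\tau$. For every $\sigma>\pi$,*
$$\begin{aligned}G(\sigma)-G(\tau)&\ge\chi(\pi,\sigma)-\chi(\pi,\tau)\\&=2\langle m,S_\sigma-S_\tau\rangle-(\sigma-\tau)\|m\|^2+\frac{\|S_\sigma-S_\tau-(\sigma-\tau)m\|^2}{\sigma-\pi}.\end{aligned}\tag{3}$$

**Property 3.** *Almost surely, if $\tau\in\mathcal T_t$ and $\tau\geq1$, then $(\tau,S_\tau)$ is a vertex of the convex hull of $\{(\sigma,S_\sigma):\pi(\tau)<\sigma\le t\}$.*

**Property 4.** *Let $\tau\in\mathcal T_t$ and let $\kappa$ be an integer with $1\le\kappa\le\min(\tau,t-\tau)$. Suppose that $(\pi(\tau),\tau]$ and all segments with both ends in $[\tau-\kappa,\tau+\kappa]$ have gain at most $\rho$. Then*
$$G(\sigma)\le G(\tau)+15\rho\sqrt{|\sigma-\tau|/\kappa}\qquad\text{whenever }|\sigma-\tau|\le\kappa .$$

**Proof of Property 1.** Let $\mu$ be a strict witness for $\tau$, and append $N$ copies of $\mu$ to $Y_1,\dots,Y_t$. For $\sigma\le t$, the quantity $F(\sigma)+c(\sigma,t+N)$ tends to $Q_{\sigma,t}(\mu)$ as $N\to\infty$. The function $F$ is non-decreasing where it is finite. So for $\sigma>t$ this quantity is at least $F(t)=Q_{t,t}(\mu)>Q_{\tau,t}(\mu)$. For large $N$, the position $\tau$ is therefore the only minimiser of (1) at time $t+N$. ∎

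**Proof of Property 2.** Expanding the squares in $Q_{\tau,t}\le Q_{\sigma,t}$ gives (2). For (3), use $\pi$ in the maximum defining $G(\sigma)$, and expand $\chi(\pi,\sigma)$ around $m$. ∎

**Proof of Property 3.** Subtracting (3) from (2), we find that
$$2\langle\mu-m,S_\sigma-S_\tau\rangle-(\sigma-\tau)(\|\mu\|^2-\|m\|^2)$$
is at least the last term of (3). Almost surely that term is positive for all $\sigma\neq\tau$. Thus $(\tau,S_\tau)$ is the unique minimiser of a linear form. ∎

**Proof of Property 4.** At $\sigma=\tau+\kappa$, (2) and (3) give $-\rho\le2\|\mu\|\sqrt{\kappa\rho}-\kappa\|\mu\|^2$. Hence $\|\mu\|\le3\sqrt{\rho/\kappa}$. Inserting this bound in (2) gives the result. ∎

## 4. Complexity of functional pruning for large $p$

### 4.1 Average pruning up to $p=\log n$

Set $\psi(0)=0$, $\psi(\alpha)=\alpha(1-\log\alpha)$ for $0<\alpha\le1$, and $\psi(\alpha)=1$ for $\alpha\geq1$.

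**Theorem 1.** *Suppose that $p\to\infty$ and $p/\log n\to\alpha\in[0,\infty)$.*

*(a) Uniformly over all layers of the pDPA, all penalties of Fpop, all signals with $D$ changes and all $t\le n$,*
$$E|\mathcal T_t|\le(D+1)\,n^{\psi(\alpha)+o(1)}.$$

*(b) If $\alpha>0$ and $D=0$, then in both reference cases $E|\mathcal T_n^*|\ge n^{\psi(\alpha)-o(1)}$.*

Property 3 says little about a candidate whose previous segment is short, so these candidates need a separate argument. The true changes cut $[0,t]$ into at most $D+1$ *regimes* $[a,a']$. For $a<\tau<a'$, let $\kappa(\tau)$ be the largest power of two not exceeding $\min(\tau-a,a'-\tau)$. Given $\delta\in(0,1)$, we call $\tau$ *short* if $\tau-\pi(\tau)<n^{-\delta}\kappa(\tau)$, and *long* otherwise.

**Proposition 1.** *Suppose that $p\to\infty$ and $p=n^{o(1)}$, and fix $\delta$. For all large $n$, whatever the recursion, the signal and $t\le n$, the set $\mathcal T_t$ has at most $(D+1)n^\delta$ short elements with probability at least $1-n^{-2}$.*

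The proof is in Appendix B. By Property 4, a candidate almost maximises $G$ on a wide window. If its previous segment is short, a small perturbation of the data raises its gain by more than the tolerance. Such a rise would eliminate all earlier candidates in the window, so these candidates cannot accumulate.

**Proof of Theorem 1.** Part (a) is trivial for $\alpha\ge1$, so let $\alpha<1$. Fix $\delta$, a regime and a value $\kappa$. The positions with $\kappa(\tau)=\kappa$ form at most two intervals of at most $\kappa$ indices each. Cut them into at most $2(n^\delta+1)$ blocks of at most $\lceil\kappa n^{-\delta}\rceil$ consecutive indices.

By Property 3, a long candidate is a vertex of the hull of the points $(\sigma,S_\sigma)$ of its block. Let $H_n=\sum_{i\le n}1/i$. By Fact 2 of Appendix A, this hull has on average at most
$$p+2+2\sum_{i\le p}\frac{H_n^i}{i!}\le p+2+2\Big(\frac{eH_n}p\Big)^p=n^{\psi(\alpha)+o(1)}$$
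vertices. Now sum over the regimes and over the $O(\log n)$ values of $\kappa$. Adding the ends of the regimes and the short candidates gives $E|\mathcal T_t|\le(D+1)n^{\psi(\alpha)+\delta+o(1)}$. Since $\delta$ is arbitrary, (a) follows. Part (b) is proved in Appendix C. ∎

**Corollary 1.** *Suppose that $p/\log n\to\alpha\in(0,\infty)$, that $D\le n^{o(1)}$, and that the first regime has length $n^{1-o(1)}$. Consider the pDPA with $K_{max}\le n^{o(1)}$ layers, or Fpop in the reference case. The expected number of candidates, summed over all times and layers, is $n^{1+\psi(\alpha)+o(1)}$. No exact online rule has a smaller exponent.*

**Proof.** The upper bound is Theorem 1(a). For the lower bound, apply Theorem 1(b) and Property 1 at every time in the second half of the first regime. ∎

In this setting, pruning saves a power of $n$ exactly when $\alpha<1$. The saving shrinks early: for $p\sim\frac12\log n$ the exponent is already about $1.85$.

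### 4.2 The candidates kept beyond $p=\log n$

**Theorem 2.** *Suppose that $D=0$, $p\le n$ and $p/\log n\to\alpha\in(0,\infty]$. In either reference case, put*
$$\theta=\max(0,1-1/\alpha),\qquad k^*=\frac{4b}{(1+b)^2}\,n .$$
*Then each of $\mathcal T_n$ and $\mathcal T_n^*$ differs from $\{\tau:n-\theta k^*\le\tau<n\}$ by $o_P(k^*)$ elements.*

For layer 1, this gives $|\mathcal T_n|/n\to\max(0,1-1/\alpha)$ in probability. For Fpop with the Schwarz penalty, $k^*\sim4n/\log n$.

The proof is in Appendix C. Informally, let $\Delta$ be the difference between the means after and before $\tau$, and let $v=\mu-m_\tau$. For $\tau$ to beat the position $n$, the vector $v$ must be well aligned with $\Delta$: its squared cosine with $\Delta$ must be at least about $(n-\tau)/k^*$. For $\tau$ to beat its neighbours, $v$ must lie in a random cone. That cone uses up about $\log n$ of the $p$ dimensions, and the best squared cosine available in it is about $1-(\log n)/p$.

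### 4.3 The deeper layers of the pDPA

Define $M_0=M_1=0$ and, for $J,K\ge2$,
$$M_J=\max_{1\le i<J}\sqrt{1+(M_i+M_{J-i})^2},\qquad\gamma_K=\min_{1\le i<K}\Big(\frac{M_{K-1}-M_{K-1-i}}{M_{i+1}}\Big)^2 .$$
The sequence $(M_J)_{J\ge1}$ is strictly increasing. Taking $i=K-1$ shows that $\gamma_K<1$.

| $K$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $M_K$ | $1$ | $\sqrt2$ | $\sqrt5$ | $\sqrt{4+2\sqrt2}$ |
| $\gamma_K$ | $0$ | $1/2$ | $3-2\sqrt2$ | $7-2\sqrt{10}$ |

**Theorem 3.** *Suppose that $D=0$, $p/\log^2n\to\infty$ and $p=n^{o(1)}$. In every fixed layer $K\ge2$,*
$$\frac{\log|\mathcal T_n|}{\log n}\to\gamma_K\quad\text{in probability.}$$
*Moreover, if $0<s<\gamma_K$, then with probability tending to one all positions in $[n-n^s,n)$ are strict candidates.*

The proof is in Appendix D. Informally, $J$ well-placed change-points in an interval of length $n^s$ extract from the noise an excess gain of $M_J\sqrt s$, in units of $2\sqrt{p\log n}$. The function $G$ involves $K-1$ change-points. Among the last $n^s$ positions, some $\sigma$ profits from moving $i$ of them close to itself as soon as
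$$M_{K-1-i}+M_{i+1}\sqrt s>M_{K-1}.$$
For $s>\gamma_K$ the function $G$ thus has high peaks, which eliminate the positions around them. For $s<\gamma_K$ there are no such peaks and nothing is eliminated.

## 5. Conclusion

For Gaussian mean changes and a few long segments, functional pruning saves a power of $n$ below $p=\log n$ and does not above it. The same limit binds every exact online rule. A faster exact method for large $p$ must therefore do more than discard candidates and scan the rest.

**Future work.** Our proofs use the Gaussian law, whereas the hull formulas are distribution-free, so the threshold may hold more widely. For $\alpha<1$ the lower bound is proved in expectation only. We have not found the exponents of the deeper layers for $p=O(\log^2n)$, nor addressed the cost of deciding whether a position is a candidate.

## Appendix A. Hulls and cones of random walks

We use four published results.

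**Fact 1** (Laurent and Massart, 2000). If $X\sim\chi^2_p$, then each of $P(X\ge p+2\sqrt{px}+2x)$ and $P(X\le p-2\sqrt{px})$ is at most $e^{-x}$.

**Fact 2** (Kabluchko et al., 2017). Consider a walk in $\mathbb R^d$ with $h\ge d$ exchangeable steps. Suppose that any $d$ of its $h$ partial sums are almost surely linearly independent. Then the convex hull of these sums and the origin has on average
$$2\sum_{l\ge0}e_{d-1-2l}(1,\tfrac12,\dots,\tfrac1h)$$
vertices. Here $e_i$ is the elementary symmetric polynomial of degree $i$, and $e_i=0$ for $i<0$.

We apply this with $d=p+1$ and steps $(1,Y_i)$, using $e_i(1,\dots,\frac1h)\le H_h^i/i!$.

For the next fact, let $(W_j)_{1\le j\le w}$ and $(W_{-j})_{1\le j\le w}$ be independent walks with $\mathcal N(0,I_d)$ steps. For any family $W$ indexed in this way, define the cone
$$U(W)=\{v:\langle v,W_j\rangle\ge0\text{ for }1\le|j|\le w\}.$$

**Fact 3** (Kabluchko et al., 2017). The origin lies outside the convex hull of the $W_j$ with probability $2\sum_{l\ge0}a_{d-1-2l}$, where
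$$\sum_ia_iz^i=\prod_{i=1}^w\Big(\frac{z+2i-1}{2i}\Big)^2 .$$

By general position, this event coincides almost surely with $\{U(W)\ne\{0\}\}$. Taking one factor $(z+1)/2$ out of the product, we obtain
$$P(U(W)\ne\{0\})=P(N_w\le d-1).\tag{4}$$
Here $N_w$ is a sum of independent Bernoulli variables: one has mean $1/2$, and two have mean $1/(2i)$ for each $2\le i\le w$.

Thus $EN_w=\log w+O(1)$ and $\operatorname{Var}N_w\le EN_w$. Also $\log Ee^{xN_w}/\log w\to e^x-1$ for every real $x$. The Gärtner–Ellis theorem then gives
$$P(N_w\le p-1)\ge w^{\psi(\alpha)-1-o(1)}\qquad\text{if }w\to\infty\text{ and }p/\log w\to\alpha>0.\tag{5}$$

**Fact 4** (Amelunxen et al., 2014, Theorem I). For a closed convex cone $U\subseteq\mathbb R^p$, let $\Pi_U$ be the projection onto $U$. Let $\mathrm{sd}(U)=E\|\Pi_Ug\|^2$, where $g\sim\mathcal N(0,I_p)$. There is an absolute constant $C$ with the following property. A uniformly random $d$-dimensional subspace meets $U\setminus\{0\}$ with probability at most $1/2$ if $\mathrm{sd}(U)+d\le p-C\sqrt p$, and at least $1/2$ if $\mathrm{sd}(U)+d\ge p+C\sqrt p$.

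**Lemma A.** *Let $W$ be as above in dimension $p$, and let $u$ be an independent unit vector. If $p,w\to\infty$ and $(\log w)/p\to x\in[0,\infty)$, then $\|\Pi_{U(W)}u\|^2\to\max(0,1-x)$ in probability.*

**Proof.** Write $U=U(W)$ and $x'=\min(x,1)$. The projection of $W$ on an independent $d$-dimensional subspace is a standard walk there. So this subspace meets $U\setminus\{0\}$ with probability (4).

By Chebyshev's inequality, this probability tends to $0$ for $d=\lfloor(x'-\varepsilon)p\rfloor$ when $0<\varepsilon<x'$. It tends to $1$ for $d=\lceil(x'+\varepsilon)p\rceil$ when $0<\varepsilon<1-x'$. Applying Fact 4 conditionally on $U$, and using $0\le\mathrm{sd}(U)\le p$, we get $\mathrm{sd}(U)/p\to1-x'$ in probability.

The law of $U$ is rotation invariant, so we may take $u=g/\|g\|$. The map $g\mapsto\|\Pi_Ug\|$ is 1-Lipschitz and therefore has conditional variance at most 1. The lemma follows. ∎

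When $\|\Pi_Uu\|$ is positive, it is the largest cosine between $u$ and a non-zero vector of $U$. Otherwise all these cosines are non-positive.

## Appendix B. Bound on the number of short candidates

We prove Proposition 1. Put
$$\rho=n^{20/p}+2p+30\log n=n^{o(1)}.$$
Let $\mathcal E$ be the event that the gain of the noise $\xi$ lies in $[1/\rho,\rho]$ on every segment. Fact 1 and the bound $P(\chi_p^2\le x)\le x^{p/2}$ give $P(\mathcal E^c)\le2n^{-8}$.

Fix a regime and subtract its mean from all the data. For powers of two $\kappa$ and $\lambda\le\kappa n^{-\delta}$, say that a candidate $\tau$ of this regime has *class* $(\kappa,\lambda)$ if $\kappa(\tau)=\kappa$ and $\lambda\le\tau-\pi(\tau)<2\lambda$. Every short candidate of the regime has a class.

Let $q$ be the power of two in $[n^{\delta/3},2n^{\delta/3})$, and let $N=\lceil100\log n\rceil$. For large $n$ we have $\sqrt q\ge45\rho^3$ and $\kappa/\lambda\ge q^2$.

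**Lemma B.** *Let $j$ be a positive integer with $2j-1\le\lambda$. Let $I$ be a fixed interval of at most $j\kappa/(\lambda q)$ positions, all with $\kappa(\cdot)=\kappa$. Cut $I$ into consecutive blocks of $j$ positions, the last one possibly shorter. The probability that $\mathcal E$ holds and more than $2N$ blocks contain a candidate of class $(\kappa,\lambda)$ is at most $2n^{-11}$.*

**Proof.** For a block $B$ with first position $s$, define
$$V_B=\max\{G^-(\pi)+\chi(\pi,\sigma):\ \sigma\in B,\ \lambda\le\sigma-\pi<2\lambda\},\qquad\zeta=\frac{S_s-S_{s-j}}{\sqrt j}.$$
Every segment $(\pi,\sigma]$ in this maximum lies in the regime and contains $(s-j,s]$. Let $\mathcal E_B$ be the event that $\|\zeta\|^2\le\rho$ and that all these segments have gain in $[1/\rho,\rho]$. Then $\mathcal E\subseteq\mathcal E_B$. Let $\mathcal G$ be generated by the observations outside $(s-j,s]$, and put $\eta=\sqrt{j/\lambda}/(3\rho^2)$.

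*Step 1: a near miss is not much more likely than an overshoot.* We claim that for every finite $\mathcal G$-measurable $x$,
$$P(V_B\ge x+3\eta\mid\mathcal G)\ge e^{-2}P(V_B\ge x,\ \mathcal E_B\mid\mathcal G).\tag{6}$$
This is trivial if $V_B=-\infty$. Otherwise, given $\mathcal G$, the vector $\zeta$ is standard Gaussian and $V_B$ is a finite maximum of convex quadratic functions of $\zeta$. The piece indexed by $(\pi,\sigma)$ has squared gradient $4j\chi(\pi,\sigma)/(\sigma-\pi)$. Hence, almost everywhere on $\mathcal E_B$,
$$\frac{2j}{\lambda\rho}\le\|\nabla V_B\|^2\le\frac{4j\rho}\lambda .$$

Consider the map $\Phi(\zeta)=\zeta+\frac{\sqrt{\lambda/j}}{2\rho}\nabla V_B(\zeta)$. It is injective because the gradient of a convex function is monotone. It is piecewise affine with Jacobian at least 1. On $\mathcal E_B$ it moves $\zeta$ by at most $\rho^{-1/2}$, so it reduces the Gaussian density by a factor of at most $e^2$. By convexity, on $\mathcal E_B$ it increases $V_B$ by at least $\sqrt{j/\lambda}/\rho^2=3\eta$. A change of variables gives (6).

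*Step 2: long runs of near misses are unlikely.* Let $B_1,B_2,\dots$ be the blocks of one parity, in order. Let $\mathcal F_i$ be generated by the data up to the end of $B_i$, and let $R_i=\max_{i'<i}V_{B_{i'}}$. Fix $i_0$ with $V_{B_{i_0}}>-\infty$. For $i>i_0$, call $i$ *near* if $\mathcal E_{B_i}$ holds and $V_{B_i}\ge R_i-\eta$. Call $i$ a *jump* if $V_{B_i}\ge R_i+2\eta$.

Since we skip every other block, $\mathcal F_{i-1}$ is contained in the $\sigma$-field $\mathcal G$ of $B_i$. So (6) gives
$$P(i\text{ is a jump}\mid\mathcal F_{i-1})\ge e^{-2}P(i\text{ is near}\mid\mathcal F_{i-1}).$$
It follows that
$$\mathbf 1\{\text{no jump in }(i_0,i]\}\,(1+e^{-2})^{\#\{\text{near indices in }(i_0,i]\}}$$
is a supermartingale started at 1. The probability of at least $N$ near indices and no jump after $i_0$ is thus at most $(1+e^{-2})^{-N}\le n^{-12}$.

*Step 3: candidates create such runs.* Suppose that $\mathcal E$ holds and that $B_i$ contains a candidate $\tau$ of class $(\kappa,\lambda)$. Then $G(\tau)\le V_{B_i}$. By Property 4, every block $B$ satisfies
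$$V_B\le\max_{\sigma\in I}G(\sigma)\le G(\tau)+15\rho\sqrt{j/(\lambda q)}\le V_{B_i}+\eta .$$
So no later index is a jump, and $V_{B_i}\ge R_i-\eta$. If more than $N$ blocks of this parity contain such candidates, the event of Step 2 occurs with $i_0$ the first of them. A union bound over $i_0$ and the two parities ends the proof. ∎

**Proof of Proposition 1.** Fix a class. Put $j_0=\max(1,\lambda/2)$ and $j_{r+1}=\max(1,j_r/q)$. Cover the positions with $\kappa(\cdot)=\kappa$ by at most $4q$ intervals of at most $j_0\kappa/(\lambda q)$ positions. Cut these into blocks of size $j_0$, cut those into blocks of size $j_1$, and so on. Single positions are reached after at most $3/\delta+2$ cuts.

Lemma B applies to every cut, because $j_r/j_{r+1}\le q\le\kappa/(\lambda q)$. Over all regimes and classes, it is applied to at most $n^3$ fixed intervals. Hence, with probability at least $1-n^{-2}$, every class of every regime has at most $4q(2N)^{3/\delta+2}$ candidates. A regime has $O(\log^2n)$ classes, so for large $n$ it has at most $n^\delta$ short candidates. ∎

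## Appendix C. Probability of being a candidate in the reference cases

Here $D=0$, and we may take $f=0$.

### C.1 The witness inequalities

For Fpop, apply Fact 1 with $x=3\log n$ to all segments. Outside an event of probability $O(1/n)$, adding $J\ge1$ change-points to any prefix raises its gain by at most
$$(J+1)(p+2\sqrt{px}+2x)-(p-2\sqrt{px})\le J(p+6\sqrt{px}+4x)<J\beta .$$
So on an event $\mathcal A$ of probability $1-O(1/n)$, we have $\pi(\sigma)=0$ for all $\sigma\ge1$. For layer 1 this always holds. In that case we let $\mathcal A$ be the sure event and set $\beta=0$.

Fix $0<\tau<n$. Put $k=n-\tau$, $k'=\min(k,\tau)$ and $m=S_\tau/\tau$. For $-\tau<j\le k$ with $j\neq0$, define
$$Z_j=S_{\tau+j}-(\tau+j)m,\qquad X_j=\frac{\tau\|Z_j\|^2}{|j|(\tau+j)},\qquad\Delta=\frac{Z_k}k,\qquad B_j=Z_j-\max(j,0)\Delta .$$
Each $X_j$ is $\chi^2_p$. The sequences $(B_j)_{j>0}$ and $(B_{-j})_{j>0}$ are Gaussian bridges of lengths $k$ and $\tau$. These two bridges and $\Delta\sim\mathcal N(0,\frac n{k\tau}I_p)$ are independent, and $\|\Delta\|^2=nX_k/(k\tau)$.

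On $\mathcal A$, (3) is an equality. By (2), the vector $\mu=m+v$ is then a witness at time $n$ if and only if
$$\begin{aligned}2\langle v,B_j\rangle+j\big(2\langle v,\Delta\rangle-\|v\|^2-X_j/\tau\big)&\ge0&&(1\le j\le k),\\2\langle v,B_{-j}\rangle+j\big(\|v\|^2-X_{-j}/\tau\big)&\ge0&&(1\le j<\tau),\\\tau\|v\|^2&\ge\beta.\end{aligned}\tag{7}$$
If all these inequalities are strict, then $\tau\in\mathcal T_n^*$.

Given $1\le w\le k'/2$, write $B=(B_j)_{1\le|j|\le w}$ and $\tilde B=(B_j+|j|\Delta)_{1\le|j|\le w}$. Let $W$ be the two-sided walk of Appendix A, independent of $\Delta$. The covariance matrix of the first $w$ steps of a bridge of length $h$ has $p$ eigenvalues $1-w/h$, and all its other eigenvalues equal 1. The formula for the Kullback–Leibler divergence between Gaussian laws therefore gives
$$\mathrm{KL}\big((\Delta,B)\,\|\,(\Delta,W)\big)\le\frac{pw^2}{k'^2},\qquad\mathrm{KL}\big((\Delta,\tilde B)\,\|\,(\Delta,W)\big)\le\frac{pw^2}{k'^2}+\frac{2pw}{k'} .\tag{8}$$

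**Lemma C.** *Let $x,r>0$ and let $v$ be a function of $(\Delta,B)$. Condition on a value of $(\Delta,B)$ for which*
$$v\in U(B),\qquad\min\{2\langle v,\Delta\rangle-\|v\|^2,\ \|v\|^2\}\ge x/\tau+r,\qquad\tau\|v\|^2>\beta.\tag{9}$$
*Outside an event of conditional probability at most $2\exp(-r^2w/(2\|v\|^2))$, the event $\mathcal A\cap\{\max_jX_j\le x\}$ implies $\tau\in\mathcal T^*_n$.*

**Proof.** By (7), it is enough that $2\langle v,B_j\rangle+r|j|>0$ for all $j\neq0$. This holds for $|j|\le w$ because $v\in U(B)$.

Conditionally, $\langle v,B_{w+i}\rangle$ is a non-negative linear interpolation plus $\|v\|$ times a standard Brownian bridge at time $i$. For $y,z>0$, a bridge of length $T$ reaches the line $-y-zi$ with probability $e^{-2y(y+zT)/T}\le e^{-2yz}$. Take $y=rw/(2\|v\|)$ and $z=r/(2\|v\|)$. Negative indices are treated in the same way. ∎

### C.2 Proof of Theorem 1(b)

Let $\rho$ be as in Appendix B, so that $P(\max_jX_j>\rho)\le n^{-9}$. Take
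$$k_0=\Big\lfloor\frac n{8(\rho+\beta)}\Big\rfloor=n^{1-o(1)},\qquad k_0\le k\le2k_0,\qquad A=(\log n)^{1/4},\qquad w=\lfloor k/A\rfloor .$$
Then $\tau\ge n/2\ge k$ and $(\rho+\beta)/\tau\le1/(2k)$.

With respect to a walk, the first $w$ steps of a bridge of length $h\geq k$ have density
$$\Big(\frac h{h-w}\Big)^{p/2}\exp\Big(-\frac{\|W_w\|^2}{2(h-w)}\Big)\ge\exp(-\|W_w\|^2/k).$$
This is at least $n^{-o(1)}$ when $\|W_w\|^2\le w(2p+30\log n)$, a condition that fails with probability at most $n^{-10}$. Using this on both sides of $\tau$, together with (4) and (5), we get
$$P(U(B)\ne\{0\})\ge n^{\psi(\alpha)-1-o(1)}.$$

On this event, choose measurably a unit vector $u\in U(B)$ as a function of $B$, and put $v=Au/\sqrt k$. Given $B$, the variable $\langle u,\Delta\rangle$ is centred Gaussian with variance at least $1/k$. So it exceeds $A/\sqrt k$ with probability $n^{-o(1)}$.

In that case (9) holds with $x=\rho$ and $r=A^2/(2k)$, and $r^2w/\|v\|^2\sim A/4\to\infty$. Lemma C gives
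$$P(\tau\in\mathcal T_n^*)\ge n^{\psi(\alpha)-1-o(1)}-O(1/n),$$
uniformly in $k$. Since $\psi(\alpha)>0$, summing over $k$ proves the claim. ∎

### C.3 Proof of Theorem 2

Fix $\varepsilon\in(0,1/2)$. The limits below hold along every sequence of values of $k$ in the stated range, and hence uniformly. Note that $k^*\ge n/b=n^{1-o(1)}$.

*Old positions are pruned.* Work on $\mathcal A$, and let $v$ satisfy (7). At $j=k$ we get
$$2\langle v,\Delta\rangle\ge\|v\|^2+X_k/\tau.\tag{10}$$
Let $\omega>0$ be the cosine between $v$ and $\Delta$. Put $y=\tau\|v\|^2/X_k$ and $\phi(y)=4y/(1+y)^2$. Then (10) reads $k\le\omega^2n\phi(y)$.

We always have $\phi(y)\le1$. Since $b\geq1$, we also have $\phi(y)\le\phi(b)\max(1,b/y)$, and for Fpop $y\ge bp/X_k$. In both reference cases it follows that
$$k\le\omega^2k^*\max(1,X_k/p).\tag{11}$$
Hence the expected number of candidates with $k>2k^*$, on $\mathcal A$, is at most $1+k^*E\max(0,\chi_p^2/p-2)=o(k^*)$.

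Now let $(\theta+\varepsilon)k^*\le k\le2k^*$ and $\tau\ge\varepsilon n$. If $\alpha=\infty$, then (11) and $\omega\le1$ give $P(\tau\in\mathcal T_n)\to0$.

If $\alpha<\infty$, take $w=\lfloor k'/p^2\rfloor=n^{1-o(1)}$. The first line of (7) gives $\langle v,B_j+j\Delta\rangle\ge0$. The second line and (10) give $\langle v,B_{-j}+j\Delta\rangle\ge0$. Thus $v\in U(\tilde B)$. By (8), Pinsker's inequality and Lemma A, every such $v$ has $\omega^2\le\theta+o_P(1)$. Again (11) gives $P(\tau\in\mathcal T_n)\to0$.

*Recent positions are kept.* Let $\theta>0$ and $\varepsilon k^*\le k\le(1-\varepsilon)\theta k^*$. Then $\tau\ge\varepsilon n$ and $k'\ge\varepsilon k$. Take $w=\lfloor k'p^{-3/4}\rfloor$, so that $w\to\infty$ and $(\log w)/p\to1/\alpha$. Put $\eta=\varepsilon/4$.

By (8), Pinsker's inequality and Lemma A, the squared cosine between $\Pi_{U(B)}\Delta$ and $\Delta$ tends to $\theta$ in probability. Let $v$ be the positive multiple of $\Pi_{U(B)}\Delta$ with $\|v\|^2=(1+\eta)bp/\tau$. As $X_k/p\to1$ in probability,
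$$2\langle v,\Delta\rangle\ge(1-o_P(1))\,\frac p\tau\sqrt{\frac{4\theta bn}k}\ge(1-o_P(1))\,\frac p\tau\,\frac{1+b}{\sqrt{1-\varepsilon}} .$$
With probability tending to one, this exceeds $(1+2\eta)(1+b)p/\tau$. Then (9) holds with $x=(1+\eta/2)p$ and $r=\eta bp/(2\tau)$. Since $k\ge\varepsilon n/b$, the ratio $r^2w/\|v\|^2$ is at least a positive constant times $p^{1/4}$.

It remains to bound the $X_j$. By time inversion, we may write $S_\sigma/\sigma=\mathsf W(1/\sigma)$ for a standard Brownian motion $\mathsf W$. With $\sigma=\tau+j$,
$$X_j=\frac{\|\mathsf W(1/\sigma)-\mathsf W(1/\tau)\|^2}{|1/\sigma-1/\tau|},\qquad n^{-2}\le|1/\sigma-1/\tau|\le1 .$$
Cut $[n^{-2},1]$ into $O(\log n)$ geometric intervals of ratio $1+\eta/8$. On each interval, and on each side of $1/\tau$, apply Doob's maximal form of the Chernoff bound. This gives $P(\max_jX_j>x)\le O(\log n)e^{-c_\eta p}\to0$ for some $c_\eta>0$. Lemma C now yields $P(\tau\in\mathcal T_n^*)\to1$.

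Only $O(\varepsilon k^*)$ positions, including $\tau=0$, lie outside the ranges treated. Markov's inequality, followed by $\varepsilon\to0$, ends the proof. ∎

## Appendix D. Best gains on pure noise

We work under the assumptions of Theorem 3, with $f=0$. Define the *excess* of a segment by
$$\mathsf e(s,t)=\frac{\chi(s,t)-p}{2\sqrt{p\log n}} .$$
Since $\log n=o(p)$, moderate deviations for the $\chi^2_p$ law give $P(\pm\mathsf e(s,t)\ge x)=n^{-x^2+o(1)}$ for each fixed $x>0$.

We call an event *overwhelming* if its complement has probability $o(n^{-C})$ for every $C$. By Fact 1, the event $\Omega$ that all gains are at most $2p$ is overwhelming.

On $\Omega$, moving each end of $(s,t]$ by at most $(t-s)/p^2$ changes $S_t-S_s$ by at most $\sqrt{8(t-s)/p}$ in norm. It therefore changes the gain by $O(1)$ and the excess by $o(1)$. We *round* a segment whose length is in $[\lambda,2\lambda)$, with $\lambda$ a power of two, by moving its ends inwards to multiples of $\lceil\lambda/p^2\rceil$. An interval $I$ contains $O(p^4|I|/\lambda)$ rounded segments of scale $\lambda$.

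### D.1 The best excess of $J$ points

For an interval $I\subseteq\{0,\dots,n\}$, put $\ell(I)=\log|I|/\log n$ and
$$\Lambda_J(I)=\max_{t_1<\dots<t_J\text{ in }I}\ \sum_{i<J}\mathsf e(t_i,t_{i+1}),\qquad\Lambda_0=\Lambda_1=0 .$$
The next computation is in the spirit of the hierarchical model of Derrida (1985).

**Lemma D.** *Fix $K$ and $\varepsilon\in(0,1)$. With probability tending to one, the following hold for all $J\le K$.*

*(i) $|\mathsf e(s,t)|\le2\varepsilon$ whenever $t-s\ge n^{-\varepsilon^2}\min(s,n-t)$. We call such segments anchored.*

*(ii) $\Lambda_J(I)\ge M_J\sqrt{\ell(I)}-\varepsilon$ for every $I$ with $\ell(I)\ge\varepsilon$.*

*(iii) $\Lambda_J(I)\le M_J\sqrt{\ell(I)}+\varepsilon$ for every $I$ containing $0$ or $n$.*

**Proof of (i).** Anchored segments of scale $\lambda$ lie within $O(\lambda n^{\varepsilon^2})$ of $0$ or $n$. So they have $n^{\varepsilon^2+o(1)}$ roundings in all. A union bound at level $3\varepsilon/2$ gives (i).

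**Proof of (ii).** We show by induction on $J$ that $\{\Lambda_J(I)\ge x\}$ is overwhelming whenever $|I|\ge n^u$ and $x<M_J\sqrt u$, for fixed $u>0$ and $x$. This is clear for $J=1$.

For $J\ge2$, let $i$ attain the maximum defining $M_J$. We have
$$\sup_{0<a<u}\big\{\sqrt{u-a}+(M_i+M_{J-i})\sqrt a\big\}=M_J\sqrt u .$$
So we can choose $a\in(0,u)$ and $0<x_0<\sqrt{u-a}$ with $x_0+(M_i+M_{J-i})\sqrt a>x$.

Place in $I$ a family of $n^{u-a-o(1)}$ disjoint cells. Each cell consists of a middle segment of length $p^2\lceil n^a\rceil$, flanked by two intervals of $\lceil n^a\rceil$ indices. By independence, it is overwhelming that some middle segment has excess at least $x_0$.

By induction and a union bound, it is overwhelming that every left flank holds $i$ points with excess nearly $M_i\sqrt a$, and every right flank holds $J-i$ points with excess nearly $M_{J-i}\sqrt a$. On $\Omega$, the segment joining the two groups has the excess of the middle segment up to $o(1)$. This completes the induction. A finite grid of values of $u$ and a union bound over $I$ give (ii).

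**Proof of (iii).** We show by induction that, for $J\ge2$ and fixed $x>0$, uniformly in $I$,
$$P(\Lambda_J(I)\ge x)\le|I|\,n^{-x^2/M_J^2+o(1)}.\tag{12}$$
In an optimal configuration, let $(t_i,t_{i+1}]$ be a longest segment. Let $\lambda$ be its scale and $(s,t]$ its rounding. Put $I_-=I\cap[s-2J\lambda,s]$ and $I_+=I\cap[t,t+2J\lambda]$. On $\Omega$,
$$\Lambda_J(I)\le\mathsf e(s,t)+\Lambda_i(I_-)+\Lambda_{J-i}(I_+)+o(1).$$
For fixed $i,\lambda,s,t$, the three terms are independent.

Fix a small $\eta>0$. If $\Lambda_J(I)\ge x$, there are multiples $x_0,x_1,x_2\in[0,x]$ of $\eta$, with sum at least $x-4\eta$, that bound from below the positive parts of the three terms. Put $y=\max(x_1/M_i,\,x_2/M_{J-i})$. A flank with one point has excess zero, and we read $0/0$ as $0$.

Use the middle segment, and the induction hypothesis for the flank attaining $y$ if $y>0$. The event considered then has probability at most $\lambda\,n^{-x_0^2-y^2+o(1)}$. By the Cauchy–Schwarz inequality,
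$$x-4\eta\le x_0+y(M_i+M_{J-i})\le M_J\sqrt{x_0^2+y^2}.$$
Sum over the $O(p^4|I|/\lambda)$ roundings, the $O(\log n)$ scales and the finitely many $(i,x_0,x_1,x_2)$. Letting $\eta\to0$ gives (12).

Finally, apply (12) to the intervals that contain $0$ or $n$ and have $\ell(I)$ in a finite grid. Since $\Lambda_J$ increases with $I$, (iii) follows. ∎

### D.2 Proof of Theorem 3

Put $J=K-1$, $\gamma=\gamma_K$ and $g(\sigma)=(G(\sigma)-Kp)/(2\sqrt{p\log n})$. Thus $g(\sigma)$ is the best total excess of a segmentation of $(0,\sigma]$ with $J$ change-points. We work on $\Omega$ and on the event of Lemma D, with $\varepsilon$ small in terms of the exponents fixed below. A segment starting at $0$ is always anchored.

*Upper bound.* Fix $s\in(\gamma,1)$ and take $\delta=\varepsilon^2/2<s$. By Proposition 1, there are at most $n^\delta$ short candidates with probability tending to one. At most $4n^s$ positions have $\kappa(\tau)<n^s$. We show that no long candidate has $\kappa=\kappa(\tau)\ge n^s$.

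Suppose that $\tau=n^u$ is such a candidate. The segment $(\pi(\tau),\tau]$ is then anchored, so (i) and (iii) give
$$g(\tau)\le M_J\sqrt u+5\varepsilon+o(1).$$
Let $i$ attain the minimum defining $\gamma$. Use (ii) to choose $J-i$ points in $[\tau/4,\tau/2]$ and $i+1$ points in $[\tau,\tau+\kappa/p^2]$. Call the last point $\sigma$ and use the other $J$ as change-points. The first segment and the segment joining the two groups are anchored, so
$$g(\sigma)\ge M_{J-i}\sqrt u+M_{i+1}\sqrt s-6\varepsilon-o(1).$$
We have $M_J-M_{J-i}=M_{i+1}\sqrt\gamma$, $u\le1$ and $M_{i+1}\ge1$. Therefore
$$g(\sigma)-g(\tau)\ge\sqrt s-\sqrt\gamma-12\varepsilon>0 .$$
But Property 4 with $\rho=2p$ gives $G(\sigma)-G(\tau)\le30$, so $g(\sigma)-g(\tau)\le o(1)$. This is a contradiction. Hence $|\mathcal T_n|\le5n^s$ with probability tending to one.

*Lower bound.* A minimiser of (1) is a candidate, so $\mathcal T_n$ is not empty. This settles the case $\gamma=0$. Otherwise fix $0<s<s_1<\gamma$ and put $d=n^{s_1}$.

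We first show that $\pi(\sigma)<n-2d$ for every $\sigma\in[n-d,n]$. Choosing $J$ points in $[n/4,n/2]$ gives $g(\sigma)\ge M_J-5\varepsilon-o(1)$. Suppose that an optimal segmentation of $(0,\sigma]$ has a change-point in $[n-2d,n]$. Then one of the $J$ intervals $[n-2^{r+1}d,n-2^rd)$, $1\le r\le J$, contains no change-point. The segment that covers this interval is anchored. If $i\ge1$ change-points lie to its right, (i) and (iii) give
$$g(\sigma)\le M_{J-i}+M_{i+1}\sqrt{s_1}+6\varepsilon+o(1)\le M_J-(\sqrt\gamma-\sqrt{s_1})+6\varepsilon+o(1).$$
For small $\varepsilon$ this contradicts the lower bound on $g(\sigma)$.

It follows that $\|m_\sigma\|^2\le2p/d$ for $\sigma\in[n-d,n]$. Let $\tau\in[n-n^s,n)$ and $j=\sigma-\tau$. We claim that
$$G(\sigma)-G(\tau)\le3Kp\sqrt{|j|/d}\qquad\text{for all }\sigma\le n.\tag{13}$$
For $\sigma\ge n-d$, apply (3) with $\sigma$ and $\tau$ exchanged, which gives the bound $6p\sqrt{|j|/d}$. For $\sigma<n-d$, use $G(\sigma)\le2Kp$, $G(\tau)\ge0$ and $|j|\ge d/2$.

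We now build a witness. Put
$$z=\sum_{i=1}^{n-\tau}\frac{Y_{\tau+i}}{\sqrt i}-\sum_{i=1}^{\tau}\frac{Y_{\tau+1-i}}{\sqrt i}.$$
Both $z$ and $S_\sigma-S_\tau$ are linear combinations of the $Y_i$. Their coefficient vectors have squared norms at most $2H_n$ and $|j|$, and their inner product is at least $\sqrt{|j|}$. By polarisation and Fact 1, with probability tending to one, for all $\tau$ and $\sigma$,
$$\langle z,S_\sigma-S_\tau\rangle\ge\sqrt{|j|}\,\big(p-O(\sqrt p\log n)\big)\ge\tfrac12p\sqrt{|j|},\qquad\|z\|^2\le3p\log n .$$
Here we used $p/\log^2n\to\infty$. Take $\mu=hz$ with $h=1/(6n^{s/2}\log n)$. Since $j\le n^s$,
$$2\langle\mu,S_\sigma-S_\tau\rangle-j\|\mu\|^2\ge\tfrac12hp\sqrt{|j|}.$$
As $h\sqrt d\to\infty$, this strictly exceeds the right-hand side of (13) for all $j\ne0$. So every $\tau\in[n-n^s,n)$ is a strict candidate. ∎
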